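# A Short Proof of the Basis Theorem and the Barankin Bound for the Sparse Signal in Noise Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—For an $S$-sparse vector observed in white Gaussian noise of known variance, Schmutzhard, Jung, and Hlawatsch obtained the Barankin bound from a basis theorem. It states that the normalized monomials with $S$-sparse exponents form an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of the exponential kernel on the $S$-sparse vectors. We prove this theorem in full from the definition of the RKHS and termwise differentiation of a power series. The same differentiation, combined with the orthogonality of Hermite polynomials, yields the valid bias functions, the Barankin bound, and the *locally minimum variance* (LMV) estimator without any RKHS theory. We also evaluate the bound and the estimator for diagonal bias functions given by an everywhere convergent power series, and we make three corrections to the published formulas.**

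***Index Terms*—Sparsity, Barankin bound, minimum variance estimation, RKHS, Hermite polynomials.**

## I. Introduction

In the *sparse signal in noise model* (SSNM), a deterministic vector $\mathbf x$ is to be estimated from

$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

under the assumption

$$\mathbf x\in\mathcal X_S\triangleq\big\{\mathbf x'\in\mathbb R^N \,\big|\, |\mathcal S(\mathbf x')|\le S\big\}.\tag{2}$$

Here $\mathcal S(\cdot)$ denotes the support, and both $\sigma>0$ and $S\in[N]\triangleq\{1,\dots,N\}$ are known.

Variance bounds for this model were given in [4], [5]. The exact minimum variance under a bias constraint, i.e., the Barankin bound [6], was presented in [1]. It rests on the main theorem of that paper [1, Th. 1], which provides an orthonormal basis for an RKHS of functions on $\mathcal X_S$. For the proof, [1] refers to the dissertation [2]; see also [3]. These works reach the SSNM through a more general linear model. Their tools include the theory of differentiable kernels [2, Sec. 3.4], Aronszajn's restriction theorem [7], [3, Sec. IV-A], and Parzen's correspondence between estimators and RKHS elements [8], [3, Th. IV.1].

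Without sparsity, the monomial basis goes back to Bargmann [9]. Versions for the closely related Gaussian kernel appear in [10], [11]. The short proof of Minh [11] is the closest to ours, but it assumes a domain with nonempty interior, which excludes $\mathcal X_S$ for $S<N$. The shortest route we know from these results to [1, Th. 1] has three stages: establish the basis on $\mathbb R^N$, apply the restriction theorem, and determine the extension of minimum norm of a function on $\mathcal X_S$.

Here we prove the theorem in one stage, directly on $\mathcal X_S$, and invoke no theorem about RKHSs. Interior points are unnecessary because *monomials with nonsparse exponents vanish on $\mathcal X_S$, while derivatives at $\mathbf 0$ of sparse order can be computed inside $\mathcal X_S$*. We then show that the statistical results of [1] need neither the basis theorem nor Parzen's theory. In a suitable orthonormal system, the bias constraint fixes exactly those coefficients of an estimator that have a sparse index, and the LMV estimator discards the rest.

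The remaining ingredients are classical. The isometry in our proof is the usual feature-map construction (cf. [12, Th. 4.21]). The pairing of monomials with Hermite polynomials is that of [9], and orthogonal expansions of unbiased estimators appear in [13]. In Section V, we group terms by their support as in Hoeffding's decomposition [14].

Sections II and III fix the estimation problem and the RKHS. Section IV proves the basis theorem and solves the estimation problem. Section V treats diagonal bias functions, and Section VI compares our formulas with those of [1].

## II. Review of Minimum Variance Estimation

Let $q(\mathbf y;\mathbf x)$ be the density of $\mathcal N(\mathbf x,\sigma^2\mathbf I)$ and $\mathsf E_{\mathbf x}$ the corresponding expectation. Fix $\mathbf x_0\in\mathcal X_S$. Since the variance and the bias constraint split over components, it suffices to consider one component $k\in[N]$.

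The scalar estimators with finite variance at $\mathbf x_0$ form the real Hilbert space $\mathcal V\triangleq L^2(q(\mathbf y;\mathbf x_0)\,d\mathbf y)$, with inner product $\langle u,u'\rangle_{\rm RV}\triangleq\mathsf E_{\mathbf x_0}\{u(\mathbf y)u'(\mathbf y)\}$. Estimators that agree almost everywhere are identified.

Given any bias function $c_k:\mathcal X_S\to\mathbb R$, we call $u\in\mathcal V$ *allowed* if

$$\mathsf E_{\mathbf x}\{u(\mathbf y)\}=\gamma_k(\mathbf x)\triangleq c_k(\mathbf x)+x_k\qquad\forall\,\mathbf x\in\mathcal X_S.\tag{3}$$

Its variance at $\mathbf x_0$ is then

$$v(u;\mathbf x_0)=\|u\|_{\rm RV}^2-\gamma_k^2(\mathbf x_0).\tag{4}$$

The bias function is *valid* at $\mathbf x_0$ if an allowed estimator exists. The *Barankin bound* $L_{\gamma_k,\mathbf x_0}$ is the infimum of (4) over the allowed estimators. An allowed estimator that attains it is an *LMV estimator*.

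## III. The RKHS Framework

The kernel studied in [1] is $R'(\mathbf x,\mathbf x')\triangleq\exp(\mathbf x^T\mathbf x')$ on $\mathcal X_S\times\mathcal X_S$. By definition, $\mathcal H(R')$ is the Hilbert space of functions $f:\mathcal X_S\to\mathbb R$ in which the functions $R'(\cdot,\mathbf x)$, $\mathbf x\in\mathcal X_S$, span a dense subspace and satisfy

$$\langle f,R'(\cdot,\mathbf x)\rangle_{\mathcal H(R')}=f(\mathbf x).\tag{5}$$

For a multi-index $\mathbf p\in\mathbb Z_+^N$, write $\mathbf p!\triangleq\prod_jp_j!$, $\mathbf x^{\mathbf p}\triangleq\prod_jx_j^{p_j}$ (with $0^0=1$), and $\partial^{\mathbf p}\triangleq\prod_j(\partial/\partial x_j)^{p_j}$. Define

$$\mathbb N_S\triangleq\mathbb Z_+^N\cap\mathcal X_S,\qquad g^{(\mathbf p)}(\mathbf x)\triangleq\frac{\mathbf x^{\mathbf p}}{\sqrt{\mathbf p!}}.$$

Sparsity enters through two facts.

**(F1)** If $\mathbf x\in\mathcal X_S$ and $\mathbf p\notin\mathbb N_S$, then $\mathbf x^{\mathbf p}=0$, because some $j$ has $p_j>0$ and $x_j=0$.

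**(F2)** If $\mathbf p\in\mathbb N_S$, then $\partial^{\mathbf p}f(\mathbf 0)$ involves only the values of $f$ on the subspace $\{\mathbf x\mid\mathcal S(\mathbf x)\subseteq\mathcal S(\mathbf p)\}$, which lies in $\mathcal X_S$. Derivatives of functions on $\mathcal X_S$ are understood in this sense.

## IV. Minimum Variance Estimation for the SSNM

### A. The Basis Theorem

Multiplying $N$ exponential series gives

$$\exp(\mathbf x^T\mathbf x')=\sum_{\mathbf p\in\mathbb Z_+^N}g^{(\mathbf p)}(\mathbf x)\,g^{(\mathbf p)}(\mathbf x'),\qquad\mathbf x,\mathbf x'\in\mathbb R^N.\tag{6}$$

**Lemma 1:** For every $a\in\ell^2(\mathbb N_S)$, the series

$$F_a(\mathbf x)\triangleq\sum_{\mathbf p\in\mathbb N_S}a[\mathbf p]\,g^{(\mathbf p)}(\mathbf x),\qquad\mathbf x\in\mathcal X_S,\tag{7}$$

converges absolutely, and its values on $\mathcal X_S$ determine $a$ through

$$a[\mathbf p]=\frac{\partial^{\mathbf p}F_a(\mathbf 0)}{\sqrt{\mathbf p!}},\qquad\mathbf p\in\mathbb N_S.\tag{8}$$

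*Proof:* By the Cauchy–Schwarz inequality and (6) with $\mathbf x'=\mathbf x$, the power series (7) converges absolutely on all of $\mathbb R^N$. It may therefore be differentiated termwise, which gives (8). By (F2), these derivatives use only values on $\mathcal X_S$. ∎

We can now prove all five parts of [1, Th. 1].

**Theorem 1:**

1.) For $\mathbf p\in\mathbb N_S$, the function $g^{(\mathbf p)}(\mathbf x)=\frac{1}{\sqrt{\mathbf p!}}\,\partial_{\mathbf x'}^{\mathbf p}R'(\mathbf x,\mathbf x')\big|_{\mathbf x'=\mathbf 0}$ lies in $\mathcal H(R')$.

2.) The family $\{g^{(\mathbf p)}\}_{\mathbf p\in\mathbb N_S}$ is orthonormal.

3.) For $f\in\mathcal H(R')$ and $\mathbf p\in\mathbb N_S$, we have $\langle f,g^{(\mathbf p)}\rangle_{\mathcal H(R')}=\partial^{\mathbf p}f(\mathbf 0)/\sqrt{\mathbf p!}$.

4.) Every $f\in\mathcal H(R')$ equals $\sum_{\mathbf p\in\mathbb N_S}\langle f,g^{(\mathbf p)}\rangle_{\mathcal H(R')}\,g^{(\mathbf p)}$, with convergence in norm and pointwise.

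5.) A function $f:\mathcal X_S\to\mathbb R$ lies in $\mathcal H(R')$ if and only if $f=F_a$ for some $a\in\ell^2(\mathbb N_S)$.

*Proof:* For $\mathbf x\in\mathcal X_S$, let $s_{\mathbf x}\triangleq(g^{(\mathbf p)}(\mathbf x))_{\mathbf p\in\mathbb N_S}$. By (F1), (6), and (5),

$$\langle s_{\mathbf x},s_{\mathbf x'}\rangle_{\ell^2}=R'(\mathbf x,\mathbf x')=\langle R'(\cdot,\mathbf x),R'(\cdot,\mathbf x')\rangle_{\mathcal H(R')}.$$

Hence $R'(\cdot,\mathbf x)\mapsto s_{\mathbf x}$ extends, by linearity and continuity, to an isometry $\mathsf U$ of $\mathcal H(R')$ into $\ell^2(\mathbb N_S)$. Equation (5) becomes

$$f(\mathbf x)=\langle\mathsf Uf,s_{\mathbf x}\rangle_{\ell^2}=F_{\mathsf Uf}(\mathbf x).\tag{9}$$

The range of $\mathsf U$ is closed. If $a$ is orthogonal to it, then $F_a(\mathbf x)=\langle a,s_{\mathbf x}\rangle_{\ell^2}=0$ on $\mathcal X_S$, so $a=0$ by Lemma 1. Thus $\mathsf U$ is onto, and by (9) its inverse is $a\mapsto F_a$. This proves part 5.

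The inverse sends the standard orthonormal basis of $\ell^2(\mathbb N_S)$ to $\{g^{(\mathbf p)}\}_{\mathbf p\in\mathbb N_S}$. This proves parts 1, 2, and 4; the derivative formula in part 1 is immediate, and the pointwise convergence is (9). Finally, $\langle f,g^{(\mathbf p)}\rangle_{\mathcal H(R')}=(\mathsf Uf)[\mathbf p]$, so part 3 is (8). ∎

### B. Valid Bias Functions

The rest of the paper uses Lemma 1 but not Theorem 1. We need two standard identities for the probabilists' Hermite polynomials $H_l$ [15, Ch. 22]:

$$e^{wt-t^2/2}=\sum_{l\ge0}H_l(w)\frac{t^l}{l!},\qquad \mathsf E\{H_l(z)H_m(z)\}=l!\,\delta_{l,m}\quad\text{for }z\sim\mathcal N(0,1).\tag{10}$$

The series converges absolutely for all real $w,t$. Define

$$\varphi_{j,l}(y)\triangleq\frac{e^{-x_{0,j}y/\sigma^2}}{\sqrt{l!}}\,H_l\Big(\frac{y+x_{0,j}}{\sigma}\Big),\qquad\varphi_{\mathbf p}(\mathbf y)\triangleq\prod_{j\in[N]}\varphi_{j,p_j}(y_j).\tag{11}$$

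Note that the polynomials are centered at $-\mathbf x_0$. As in [1], we use the weight

$$\nu_{\mathbf x_0}(\mathbf x)\triangleq\exp\Big(-\frac{\|\mathbf x_0\|_2^2}{2\sigma^2}+\frac{\mathbf x_0^T\mathbf x}{\sigma}\Big).$$

**Lemma 2:** The family $\{\varphi_{\mathbf p}\}_{\mathbf p\in\mathbb Z_+^N}$ is orthonormal in $\mathcal V$. For all $u\in\mathcal V$ and $\mathbf x\in\mathcal X_S$,

$$\nu_{\mathbf x_0}(\mathbf x)\,\mathsf E_{\sigma\mathbf x}\{u(\mathbf y)\}=\sum_{\mathbf p\in\mathbb N_S}\langle u,\varphi_{\mathbf p}\rangle_{\rm RV}\;g^{(\mathbf p)}(\mathbf x).\tag{12}$$

*Proof:* We have $e^{-2\mathbf x_0^T\mathbf y/\sigma^2}q(\mathbf y;\mathbf x_0)=q(\mathbf y;-\mathbf x_0)$. Under the latter density, $(\mathbf y+\mathbf x_0)/\sigma$ has independent standard normal entries. Orthonormality thus follows from the second identity in (10).

The first identity gives, for all $\mathbf x,\mathbf y\in\mathbb R^N$,

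$$\begin{aligned}\psi_{\mathbf x_0}(\mathbf x;\mathbf y)\triangleq\nu_{\mathbf x_0}(\mathbf x)\frac{q(\mathbf y;\sigma\mathbf x)}{q(\mathbf y;\mathbf x_0)}&=e^{-\mathbf x_0^T\mathbf y/\sigma^2}\exp\Big(\frac{(\mathbf y+\mathbf x_0)^T\mathbf x}{\sigma}-\frac{\|\mathbf x\|_2^2}{2}\Big)\\&=\sum_{\mathbf p\in\mathbb Z_+^N}g^{(\mathbf p)}(\mathbf x)\,\varphi_{\mathbf p}(\mathbf y).\end{aligned}\tag{13}$$

For fixed $\mathbf x$, the coefficients $g^{(\mathbf p)}(\mathbf x)$ are square summable by (6). The series therefore also converges in $\mathcal V$, necessarily to its pointwise sum. Taking the inner product with $u$ and using (F1) gives (12). ∎

**Theorem 2:** The bias function $c_k$ is valid at $\mathbf x_0$ if and only if there is an $a\in\ell^2(\mathbb N_S)$ with

$$\gamma_k(\sigma\mathbf x)\,\nu_{\mathbf x_0}(\mathbf x)=F_a(\mathbf x)\qquad\forall\,\mathbf x\in\mathcal X_S.\tag{14}$$

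In that case, $u\in\mathcal V$ is allowed if and only if $\langle u,\varphi_{\mathbf p}\rangle_{\rm RV}=a[\mathbf p]$ for all $\mathbf p\in\mathbb N_S$.

*Proof:* For $u\in\mathcal V$, the sequence $b[\mathbf p]\triangleq\langle u,\varphi_{\mathbf p}\rangle_{\rm RV}$ lies in $\ell^2(\mathbb N_S)$ by Bessel's inequality. Since $\sigma\mathcal X_S=\mathcal X_S$ and $\nu_{\mathbf x_0}>0$, Lemma 2 shows that (3) is equivalent to $\gamma_k(\sigma\mathbf x)\nu_{\mathbf x_0}(\mathbf x)=F_b(\mathbf x)$ on $\mathcal X_S$. Hence (14) is necessary.

If (14) holds, then by Lemma 1, $u$ is allowed exactly when $b=a$. The estimator $\sum_{\mathbf p\in\mathbb N_S}a[\mathbf p]\varphi_{\mathbf p}$ has this property. ∎

### C. Barankin Bound and LMV Estimator

**Theorem 3:** Let $c_k$ be valid at $\mathbf x_0$. The sequence in (14) is $a[\mathbf p]=\partial^{\mathbf p}[\gamma_k(\sigma\mathbf x)\nu_{\mathbf x_0}(\mathbf x)]_{\mathbf x=\mathbf 0}/\sqrt{\mathbf p!}$, and

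$$L_{\gamma_k,\mathbf x_0}=\sum_{\mathbf p\in\mathbb N_S}a^2[\mathbf p]-\gamma_k^2(\mathbf x_0).\tag{15}$$

There is exactly one LMV estimator. It is given, with convergence in $\mathcal V$, by

$$\hat x_k^{(\mathbf x_0)}(\mathbf y)=\sum_{\mathbf p\in\mathbb N_S}a[\mathbf p]\,\varphi_{\mathbf p}(\mathbf y)=\sum_{\mathbf p\in\mathbb N_S}\frac{a[\mathbf p]}{\sqrt{\mathbf p!}}\,\partial^{\mathbf p}\psi_{\mathbf x_0}(\mathbf x;\mathbf y)\Big|_{\mathbf x=\mathbf 0}.\tag{16}$$

*Proof:* The formula for $a$ is (8), and the two series in (16) agree termwise by (13). Their sum $u^*$ is allowed by Theorem 2. If $u$ is also allowed, then $u-u^*$ is orthogonal to every $\varphi_{\mathbf p}$ with $\mathbf p\in\mathbb N_S$, and hence to $u^*$. Therefore

$$\|u\|_{\rm RV}^2=\sum_{\mathbf p\in\mathbb N_S}a^2[\mathbf p]+\|u-u^*\|_{\rm RV}^2,$$

and the claims follow from (4). ∎

The proofs of Theorems 1–3 use no property of $\mathcal X_S$ other than (F1), (F2), and scale invariance. They therefore apply unchanged to any nonempty union $\mathcal X$ of coordinate subspaces, with $\mathbb Z_+^N\cap\mathcal X$ in place of $\mathbb N_S$.

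## V. Diagonal Bias Functions

Suppose now that the prescribed mean depends only on $x_k$ and has the form

$$\gamma_k(\mathbf x)=\sum_{l\ge0}\frac{\gamma_{k,l}}{l!}(x_k-x_{0,k})^l,\tag{17}$$

with convergence for every $x_k\in\mathbb R$. Let $P_k\triangleq\sum_{l\ge0}\gamma_{k,l}^2\sigma^{2l}/l!$. If $P_k<\infty$, then by (10) the series

$$u_k(y_k)\triangleq\sum_{l\ge0}\frac{\gamma_{k,l}\,\sigma^l}{l!}\,H_l\Big(\frac{y_k-x_{0,k}}{\sigma}\Big)\tag{18}$$

converges in $\mathcal V$, and $\|u_k\|_{\rm RV}^2=P_k$.

Put $\mathcal K\triangleq\mathcal S(\mathbf x_0)\cup\{k\}$. If $|\mathcal K|\le S$, set $\kappa\triangleq1$ and $h\equiv1$. If $|\mathcal K|=S+1$, set

$$\kappa\triangleq1-\prod_{j\in\mathcal S(\mathbf x_0)}\Big(1-e^{-x_{0,j}^2/\sigma^2}\Big),\qquad h(\mathbf y)\triangleq1-\prod_{j\in\mathcal S(\mathbf x_0)}\Big(1-e^{-(x_{0,j}^2+2x_{0,j}y_j)/(2\sigma^2)}\Big).$$

**Theorem 4:** Under assumption (17), $c_k$ is valid at $\mathbf x_0$ if and only if $P_k<\infty$. In that case,

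$$L_{\gamma_k,\mathbf x_0}=\kappa\,(P_k-\gamma_{k,0}^2),\qquad\hat x_k^{(\mathbf x_0)}(\mathbf y)=\gamma_{k,0}+h(\mathbf y)\big(u_k(y_k)-\gamma_{k,0}\big).\tag{19}$$

*Proof:* *Scalar model.* For $N=S=1$, the parameter set is $\mathbb R$. Subtracting $x_{0,k}$ from the observation and the parameter moves the nominal point to $0$. There the weight is $1$, the functions (11) are $H_l(y/\sigma)/\sqrt{l!}$, and (14) amounts to $a[l]=\gamma_{k,l}\sigma^l/\sqrt{l!}$. By Theorems 2 and 3, validity is equivalent to $P_k<\infty$, and the LMV estimator is then $u_k$.

*Validity.* For general $N$ and $S$, if $P_k<\infty$, then $u_k(y_k)$ is allowed. Conversely, suppose that (14) holds. Setting $x_j=0$ for all $j\ne k$ gives, up to a positive constant factor, condition (14) for the scalar model at $x_{0,k}$. Hence $P_k<\infty$.

*Estimator and variance.* Let $u_j\equiv1$ for $j\in\mathcal K\setminus\{k\}$. A constant has zero variance, so every $u_j$ with $j\in\mathcal K$ is the scalar LMV estimator at $x_{0,j}$ for its own mean. Theorems 2 and 3 thus give

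$$u_j=\sum_{l\ge0}b_j[l]\,\varphi_{j,l},\qquad b_j[l]\triangleq\mathsf E_{\mathbf x_0}\{u_j(y_j)\varphi_{j,l}(y_j)\}.$$

The $y_j$ are independent, so these expansions can be multiplied in $\mathcal V$. As $\varphi_{j,0}\equiv1$ for $j\notin\mathcal K$, we obtain

$$u_k(y_k)=\prod_{j\in\mathcal K}u_j(y_j)=\sum_{\mathbf p:\,\mathcal S(\mathbf p)\subseteq\mathcal K}\Big(\prod_{j\in\mathcal K}b_j[p_j]\Big)\varphi_{\mathbf p}(\mathbf y).\tag{20}$$

Since $u_k$ is allowed, Theorems 2 and 3 show that the LMV estimator results from deleting the terms of (20) with $\mathbf p\notin\mathbb N_S$. If $|\mathcal K|\le S$, there are none, and (19) follows.

If $|\mathcal K|=S+1$, the deleted terms are those with $\mathcal S(\mathbf p)=\mathcal K$. Their sum is

$$d(\mathbf y)=\prod_{j\in\mathcal K}\big(u_j(y_j)-b_j[0]\,\varphi_{j,0}(y_j)\big).$$

In this case $x_{0,k}=0$, so $\varphi_{k,0}\equiv1$ and $b_k[0]=\gamma_{k,0}$. For $j\in\mathcal S(\mathbf x_0)$, we have $b_j[0]=\mathsf E_{\mathbf x_0}\{e^{-x_{0,j}y_j/\sigma^2}\}=e^{-x_{0,j}^2/(2\sigma^2)}$. Consequently,

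$$d=(u_k-\gamma_{k,0})(1-h),\qquad\|d\|_{\rm RV}^2=\prod_{j\in\mathcal K}\big(\|u_j\|_{\rm RV}^2-b_j^2[0]\big)=(P_k-\gamma_{k,0}^2)(1-\kappa).$$

The LMV estimator is $u_k-d$, and by orthogonality its variance is $P_k-\|d\|_{\rm RV}^2-\gamma_{k,0}^2$. This is (19). ∎

For unbiased estimation, $u_k(y_k)=y_k$ and the bound is $\kappa\sigma^2$. Summing over $k$ gives $N\sigma^2$ if $|\mathcal S(\mathbf x_0)|<S$, and otherwise

$$\sigma^2\Big[N-(N-S)\prod_{j\in\mathcal S(\mathbf x_0)}\big(1-e^{-x_{0,j}^2/\sigma^2}\big)\Big].$$

## VI. Comparison with the Published Formulas

Theorem 1, the criterion (14), and the bound (15) coincide with Theorem 1 and equations (12) and (13) of [1]. The identity $1-\prod_j(1-r_j)=\sum_jr_j\prod_{j'<j}(1-r_{j'})$ shows that $\kappa$ and $h(\mathbf y)$ are the factors $g(\mathbf x_0)$ and $h(\mathbf y,\mathbf x_0)$ used there. Our other formulas differ from those printed in [1] in three respects.

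1.) The LMV estimator in [1, Sec. IV-C] lacks the factor $1/\sqrt{\mathbf p!}$ of (16). For $N=S=\sigma=1$, $x_0=0$, and prescribed mean $x^2$, it gives $\sqrt2\,(y^2-1)$, whose mean is $\sqrt2\,x^2$.

2.) The Hermite polynomials in [1, Eq. (17)] must be centered at $x_{0,k}$, as in (18). Otherwise, the unbiased case with $k\in\mathcal S(\mathbf x_0)$ yields the biased estimator $x_{0,k}+y_k$.

3.) In [1, Eqs. (15), (17), (18)], the factors $g$ and $h$ also multiply the term $l=0$, which (19) leaves unchanged. For $\gamma_k\equiv1$ and $|\mathcal K|=S+1$, the printed bound is the negative number $\kappa-1$, whereas the true value is $0$. The two variance formulas agree if $|\mathcal K|\le S$ or $\gamma_{k,0}=0$. This covers every mean that is an odd function of $x_k$, and hence the unbiased and hard-thresholding examples of [1].

## VII. Conclusion

A power series with sparse exponents is determined by its values on the sparse vectors. This fact and one isometry prove the basis theorem of [1] directly on $\mathcal X_S$. Together with a Hermite expansion of the likelihood ratio, the same fact turns the bias constraint into a list of prescribed orthonormal coefficients. The Barankin bound and the LMV estimator then follow from the Pythagorean theorem.

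## References

[1] S. Schmutzhard, A. Jung, and F. Hlawatsch, "Minimum variance estimation for the sparse signal in noise model," in *Proc. IEEE ISIT 2011*, Saint Petersburg, Russia, 2011, pp. 124–128.

[2] A. Jung, "An RKHS approach to estimation with sparsity constraints," Ph.D. dissertation, Vienna University of Technology, 2011; arXiv:1311.5768.

[3] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014. Numbering follows arXiv:1304.3886.

[4] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Processing*, vol. 58, no. 6, pp. 3384–3389, 2010.

[5] A. Jung, Z. Ben-Haim, F. Hlawatsch, and Y. C. Eldar, "Unbiased estimation of a sparse vector in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 12, 2011.

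[6] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, no. 4, pp. 477–501, 1949.

[7] N. Aronszajn, "Theory of reproducing kernels," *Trans. Am. Math. Soc.*, vol. 68, no. 3, pp. 337–404, 1950.

[8] E. Parzen, "Statistical inference on time series by Hilbert space methods, I," Stanford University, Tech. Rep. 23, 1959.

[9] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, pp. 187–214, 1961.

[10] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[11] H. Q. Minh, "Further properties of Gaussian reproducing kernel Hilbert spaces," arXiv:1210.6170, 2012.

[12] I. Steinwart and A. Christmann, *Support Vector Machines*. New York: Springer, 2008.

[13] J. L. Abbey and H. T. David, "The construction of uniformly minimum variance unbiased estimators for exponential distributions," *Ann. Math. Statist.*, vol. 41, 1970.

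[14] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, pp. 293–325, 1948.

[15] M. Abramowitz and I. A. Stegun, Eds., *Handbook of Mathematical Functions*. New York: Dover, 1965.
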